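\documentclass[letterpaper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Robust MPC with Parametric and Additive Uncertainty:\\ A Nearly Maximal Region of Attraction under a Margin,\\ with Linear Problem Size on Lattices}
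\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design a robust Model Predictive Controller (MPC) for constrained linear systems with time-varying polytopic uncertainty in the system matrices and an additive disturbance. We assume that the constraint and disturbance polytopes have the origin in their interiors, and that the origin is a safe operating point with a positive margin. No stabilizing gain or terminal set is required. The tightened constraint set is a weighted Minkowski sum of polytopes, each computed offline on one block of coordinates. We prove recursive feasibility, robust constraint satisfaction, and exponential Input to State Stability with respect to the additive disturbance alone. These hold on a region that contains the maximal robust control invariant set scaled by $1-O(\eps)$. If the couplings are local on a $D$-dimensional lattice, with fixed bounds on the scaled data, the tightening needs $\exp(O(\eps^{-D}\log(1/\eps)))$ variables per state, input and constraint, however many vertices the uncertainty sets have. Under the Exponential Time Hypothesis, the exponent $D$ in the resulting running time cannot be lowered. For couplings on general graphs of bounded degree, the same guarantee is NP-hard to obtain for some fixed $\eps$.
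\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces state and input constraints by optimizing over predicted trajectories at every sampling time. When the model is uncertain, the constraints on the prediction have to be tightened. A tightening is judged by the size of the resulting optimization problem and by the set of initial states it retains, its region of attraction (ROA).

For a purely additive disturbance, tractable tightenings are classical \cite{chisci,goulart}. For uncertain system matrices, an early solution is the tube MPC of \cite{langson}. Bujarbaruah, Rosolia, St\"urz, Zhang and Borrelli \cite{source} bound the effect of the mismatch offline and let the tightening depend on the decision variables; see also \cite{simple}. Given a robustly stabilizing gain and a terminal set, their Theorems~1 and~2 establish robust constraint satisfaction and Input to State Stability (ISS). Their controller uses a shrinking horizon and a backup policy, and their ISS estimate is in terms of a lumped disturbance that depends on the state and the input. System level parametrizations were developed further in \cite{chen}, and \cite{sieber} proves recursive feasibility and ISS for them with a receding horizon. Configuration-constrained tubes \cite{cctmpc} improve on several earlier tube families under suitable assumptions. In this literature conservatism is mostly measured against other schemes, and not against the best possible controller.

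The best possible ROA is the maximal robust control invariant set. Scenario trees \cite{scokaert} and set iterations \cite{blanchini,rungger} can approach it, but their size can grow exponentially, and even checking control invariance of a polytope is coNP-complete \cite{conp}. Compositional methods \cite{riverso,nilsson,ghasemi,meyer} scale to large networks through sufficient conditions that guard against the influence of neighbouring subsystems. Near-optimality that is uniform in the size of the network is known for unconstrained linear quadratic control \cite{shin,zhou}. We are not aware of a robust MPC for coupled uncertain subsystems, even along a chain, that has both a nearly maximal ROA and a size polynomial in the number of subsystems.

In this paper we obtain the guarantees of \cite{source} together with both of these properties. Our contributions are the following.
\begin{itemize}
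\item We give a constraint tightening whose offline phase always terminates and needs no feedback gain. If the origin is safe with a margin $\eps_0>0$, then for any $\eps\in(0,\eps_0]$ the MPC is recursively feasible, satisfies the constraints robustly, and is exponentially ISS in the additive disturbance. Its ROA contains $1-\eps/\eps_0$ times the maximal robust control invariant set for time-varying uncertainty (Theorems~\ref{thm:feas}--\ref{thm:roa}).
\item For fixed accuracy and fixed bounds on the scaled data, the online problem has size linear in the number of states, inputs and constraints, provided the couplings are local on a lattice, a tree of bounded degree, or a graph of subexponential growth. The uncertain parameters may be correlated across the whole system (Theorem~\ref{thm:size}).
\item On a $D$-dimensional lattice the running time is a polynomial times $\exp(O(\eps^{-D}\log(1/\eps)))$. We show that $D$ is the best exponent under the Exponential Time Hypothesis (ETH), and that sparsity alone does not give polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:lower}).
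\end{itemize}
The constants are large, and we make no claim of practical speed. Without spatial structure our problem size is exponential in the dimension.

Several ingredients are borrowed. Shifted partitions come from Hochbaum and Maass \cite{hochbaum} and Baker \cite{baker}. The closest idea is the averaging of local solutions of static linear programs by Flor\'een, Kaski, Musto and Suomela \cite{floreen}. Our blocks for subexponential growth adapt the standard proof of property~A \cite{nowak}. Safety games on grids are standard \cite{tabuada}, and \cite{decardi} treats the missing states of overlapping subsystems as inputs. Absorbing errors in an enlarged disturbance appears in \cite{rungger}, and the gauge Lyapunov function in \cite{blanchini}. The new step is to show that an average of optimistic local games is exactly invariant for the coupled uncertain system and loses almost nothing.

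\subsection*{Notation}
Throughout, $\|\cdot\|$ is the maximum norm and $\BB$ is its unit ball in the relevant dimension. The symbols $\oplus$ and $\conv$ stand for Minkowski sum and convex hull, $\mathbf{1}$ is the vector of ones, and $1_J$ is the indicator function of $J$. Inequalities and absolute values of vectors are taken entrywise. For $z=(x,u)$ we write $\Pi z=x$. Polytopes are bounded. We use R{\aa}dstr\"om's cancellation law \cite{radstrom}: if $Y$ is closed and convex and $E$ is nonempty and bounded, then
\begin{equation}\label{eq:cancel}
X\oplus E\subseteq Y\oplus E\quad\Longrightarrow\quad X\subseteq Y .
\end{equation}

\section{Problem Formulation}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t=G_tz_t+w_t,\qquad G_t=[A_t\;\,B_t]\in\cG,\quad w_t\in\WW,
\end{equation}
with measured state $x_t\in\mathbb{R}^d$, input $u_t\in\mathbb{R}^m$, and $z_t=(x_t,u_t)\in\mathbb{R}^n$, $n=d+m$. The sets $\cG$ and $\WW$ are polytopes, and $\bar G\in\cG$ is a nominal model. The matrices $G_t$ are unknown and may change at every step. The model of \cite{source} has $\cG=(\bar A+\mathcal{P}_A)\times(\bar B+\mathcal{P}_B)$, and a constant mismatch is one admissible sequence. The constraints are
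\begin{equation}\label{eq:con}
z_t\in\cZ=\{z: Hz\le\mathbf{1}\},\qquad H\in\mathbb{R}^{p\times n}.
\end{equation}

\begin{assumption}\label{as:sets}
We have $\cZ\subseteq\BB$ and $r\BB\subseteq\WW\subseteq\BB$ for some $r\in(0,1)$.
\end{assumption}
Up to a scaling of the coordinates, this says that $\cZ$ and $\WW$ are bounded and have the origin in their interiors, as in \cite[Assumption~2]{source}.

\begin{definition}[Safe Set]
A set $\cT\subseteq\mathbb{R}^n$ is \emph{invariant} if $Gz+w\in\Pi\cT$ for all $z\in\cT$, $G\in\cG$ and $w\in\WW$. For $\eps\in[0,1)$, it is \emph{$\eps$-safe} if it is invariant and contained in $(1-\eps)\cZ$. We write \emph{safe} for $0$-safe.
\end{definition}
Unions and convex hulls of $\eps$-safe sets are $\eps$-safe. Hence there is a largest $\eps$-safe set $\cM_\eps$, and it is convex. Put $\cC_\eps=\Pi\cM_\eps$. Then $\cC_0$ is the maximal robust control invariant set. If any causal controller keeps $z_t\in(1-\eps)\cZ$ for all $t$ and all uncertainty sequences, then the pairs it can generate form an $\eps$-safe set, so $x_0\in\cC_\eps$. This includes nonlinear controllers with memory.

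\begin{assumption}\label{as:margin}
We have $0\in\cM_{\eps_0}$ for some $\eps_0\in(0,1/2]$. Equivalently, $\WW\subseteq\cC_{\eps_0}$.
\end{assumption}

\begin{remark}\label{rem:margin}
Only the positivity of $\eps_0$ is a restriction. If a robustly safe controller leaves the undisturbed system at $x=0$, then every $w\in\WW$ is a possible next state, so $\WW\subseteq\cC_0$. In the setting of \cite{source}, a nonempty compact robust positive invariant set for a stabilizing gain $K$ contains $0$, and hence contains $\WW$. So Assumption~\ref{as:margin} holds if one such set satisfies the constraints strictly under $u=Kx$.
\end{remark}

An ideal MPC would optimize a nominal cost subject to $z_t\in\cM_0$. Three difficulties stand in the way.
\begin{enumerate}[(A)]
\item The set $\cM_0$ is a convex set in $n$ dimensions with no explicit description.
\item An approximation of it must be exactly invariant, although $\cG$ and $\WW$ may have exponentially many vertices.
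\item Invariance does not make a nominal cost decrease along the true system.
\end{enumerate}
We treat (A) by splitting the coordinates into overlapping blocks, (B) by averaging finite games on these blocks, and (C) by scaling the resulting set with the state.

\section{Robust MPC Design}
The design has an offline phase, described in the next two subsections, and an online phase.

\subsection{Block Decomposition}
Let $V$ be the set of $n+p$ \emph{indices}: one for each state, each input and each row of $H$. States and inputs are called \emph{coordinates}. States and constraints are called \emph{rows}. For a row $i$ and a coordinate $j$ put
\[
a_{ij}=\begin{cases}\max_{G\in\cG}|G_{ij}|,& i\text{ a state},\\ |H_{ij}|,& i\text{ a constraint},\end{cases}
\]
and let $a$ be an upper bound on all the sums $\sum_j a_{ij}$.

\begin{definition}[Fractional Partition]
A \emph{fractional partition} is a finite family of blocks $J_c\subseteq V$ with weights $\alpha_c>0$ such that $\sum_c\alpha_c1_{J_c}(i)=1$ for every $i\in V$.
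\end{definition}
Let $P_c$ set to zero the entries of a vector whose indices lie outside $J_c$. Then $\sum_c\alpha_cP_c=I$. Define
\[
e_i^c=\sum_j a_{ij}\,|1_{J_c}(i)-1_{J_c}(j)|,\qquad \tau_{ij}=\sum_c\alpha_c\,|1_{J_c}(i)-1_{J_c}(j)| .
\]
Thus $e_i^c$ is the coupling of row $i$ across the boundary of block $c$. Its weighted sum is at most
\begin{equation}\label{eq:eta}
\eta=\max_i\sum_c\alpha_ce_i^c=\max_i\sum_j a_{ij}\tau_{ij}.
\end{equation}
Individual values $e^c_i$ need not be small. The number $\eta$ is small when each row is near the boundary of only a small share of its blocks.

Given an accuracy $\eps\in(0,1/2]$, we choose a fractional partition and a grid spacing $\delta=1/M$, $M\in\mathbb{N}$, such that
\begin{equation}\label{eq:budget}
\eta+(a+3)\delta\le r\eps/2 .
\end{equation}
This is possible for every system, since the single block $V$ has $\eta=0$. Section~\ref{sec:complexity} gives small blocks for spatially local systems.

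\subsection{Constraint Tightening by Averaging}
Put $\gamma=1+\eps/2$. The grid of block $c$ is $\Lambda_c=\{g\in\delta\mathbb{Z}^n\cap\BB: P_cg=g\}$. The rounded successors of $g\in\Lambda_c$ under the enlarged disturbance are
\[
\Post_c(g)=\{y\in\delta\mathbb{Z}^d:\ P_cy=y,\ \|y-P_c(Gg+\gamma w)\|\le\delta\ \text{ for some }G\in\cG,\ w\in\WW\}.
\]
Testing whether $y\in\Post_c(g)$ is one linear feasibility problem in $(G,w)$, so no vertices are enumerated.

Let $\cK_c$ be the largest subset of $\Lambda_c$ in which every point $g$ has these two properties.
\begin{itemize}
\item[(K1)] For every constraint $i\in J_c$, we have $(Hg)_i\le 1-\eps/2+e_i^c+a\delta$.
\item[(K2)] For every $y\in\Post_c(g)$ there is $g'\in\cK_c$ with $|y_i-g'_i|\le e_i^c+(a+2)\delta$ for all states $i\in J_c$.
\end{itemize}
To compute $\cK_c$, start from $\Lambda_c$ and delete points that violate (K1) or (K2) for the current set until none is left to delete. This takes at most $|\Lambda_c|$ deletions. The tightened constraint set and its projection are
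\begin{equation}\label{eq:S}
\cS=\bigoplus_c\alpha_c\conv\cK_c,\qquad \cR=\Pi\cS .
\end{equation}

Note that $e_i^c$ \emph{relaxes} both conditions. Each block acts as if it could choose the influence of the rest of the system, so its solution alone is not safe. After averaging, this optimism amounts to at most $\eta$ in each row, and the enlarged disturbance pays for it.

\begin{lemma}\label{lem:sound}
Under Assumption~\ref{as:sets} and \eqref{eq:budget}, the set $\cS$ is safe.
\end{lemma}
\begin{lemma}\label{lem:complete}
Under Assumption~\ref{as:sets}, we have $\gamma\cM_\eps\subseteq\cS$.
\end{lemma}
The proofs are in Appendices~\ref{app:sound} and~\ref{app:complete}.

\subsection{The MPC Problem}
Suppose that $0\in\cS$. This can be checked by a linear program, and Theorem~\ref{thm:roa} derives it from Assumption~\ref{as:margin}. Lemma~\ref{lem:sound} then gives $r\BB\subseteq\WW\subseteq\cR\subseteq\BB$. Hence the gauge $\Psi(x)=\min\{\sigma\ge0:x\in\sigma\cR\}$ is sublinear and satisfies
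\begin{equation}\label{eq:gauge}
\|x\|\le\Psi(x)\le\|x\|/r .
\end{equation}
Fix a rate $\lambda\in[1-r,1)$ and put $\sigma(x)=\min\{1,\lambda\Psi(x)/(1-r)\}$. Fix also a horizon $N\ge1$ and convex quadratic costs $\ell$ and $Q$. At time $t$ we solve
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\bar x,\bar u}\quad&\sum_{k=0}^{N-1}\ell(\bar z_k)+Q(\bar x_N)\\
\text{s.t.}\quad&\bar x_0=x_t,\qquad \bar z_0\in\sigma(x_t)\cS,\\
&\bar z_k=(\bar x_k,\bar u_k)\in\cZ,\qquad \bar x_{k+1}=\bar G\bar z_k,\qquad k=0,\dots,N-1,
\end{aligned}
\end{equation}
and apply $u_t=\bar u_0$. For $\sigma\ge0$, the condition $z\in\sigma\cS$ is equivalent to the existence of multipliers with
\begin{equation}\label{eq:lift}
z=\sum_c\alpha_c\sum_{g\in\cK_c}\omega_{c,g}\,g,\qquad \omega_{c,g}\ge0,\qquad \sum_{g\in\cK_c}\omega_{c,g}=\sigma\quad\text{for all }c .
\end{equation}
So $\Psi(x_t)$ is the value of a linear program, and \eqref{eq:mpc} is a convex quadratic program.

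\begin{algorithm}
\caption{Robust MPC with Averaged Constraint Tightening}\label{alg}
\begin{algorithmic}
\State \textbf{Offline:} choose blocks and $\delta$ satisfying \eqref{eq:budget}, compute the sets $\cK_c$, and check $0\in\cS$.
\For{$t=0,1,2,\dots$}
\State Measure $x_t$ and compute $\sigma(x_t)$.
\State Solve \eqref{eq:mpc} and apply $u_t=\bar u_0$ to \eqref{eq:sys}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Robust Constraint Satisfaction and Stability}
The next two results correspond to Theorems~1 and~2 of \cite{source}. They remain true if any feasible point of \eqref{eq:mpc} is used in place of a minimizer.

\subsection{Feasibility of Robust Constraints}
\begin{theorem}\label{thm:feas}
Let Assumption~\ref{as:sets} and \eqref{eq:budget} hold, and let $0\in\cS$. Then \eqref{eq:mpc} is feasible if and only if $x_t\in\cR$. If $x_0\in\cR$, then under Algorithm~\ref{alg} problem \eqref{eq:mpc} is feasible and $z_t\in\cZ$ at all times, for all sequences $G_t\in\cG$ and $w_t\in\WW$.
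\end{theorem}
\begin{proof}
See Appendix~\ref{app:feas}.
\end{proof}

\subsection{Stability}
\begin{theorem}\label{thm:iss}
Under the hypotheses of Theorem~\ref{thm:feas}, every closed-loop trajectory with $x_0\in\cR$ satisfies
\begin{equation}\label{eq:iss}
\|x_t\|\le\frac1r\Big(\lambda^t\|x_0\|+\sum_{k=0}^{t-1}\lambda^{t-1-k}\|w_k\|\Big),\qquad t\ge0 .
\end{equation}
The same bound holds with $\tilde w_k=(G_k-\bar G)z_k+w_k$ in place of $w_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iss}.
\end{proof}
The bound with $\tilde w$ is ISS in the sense of \cite{source}. The bound with $w$ also gives exponential convergence when $w=0$, whatever the mismatch does. Its constants depend only on $r$ and $\lambda$. Since there is no terminal set, we make no statement about entering one in $N$ steps.

\begin{remark}
The proofs of both theorems use only that $\cS$ is a safe polytope containing $0$. They therefore apply to $\conv(\cS\cup\cT)$ for any safe polytope $\cT\ni0$ supplied by another design. With the terminal set of \cite{source} one may take $\cT=\{(x,Kx):x\in\mathcal{X}_N\}$, and then these two theorems need no margin.
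\end{remark}

\section{The ROA and Its Distance from the Maximal One}
By Theorems~\ref{thm:feas} and~\ref{thm:iss}, the ROA of Algorithm~\ref{alg} is the polytope $\cR$, for every horizon $N$. We now compare it with what any controller can achieve.

\begin{theorem}\label{thm:roa}
Let Assumptions~\ref{as:sets} and~\ref{as:margin} hold, let $0<\eps\le\eps_0$, and let \eqref{eq:budget} hold. Then $0\in\cS$ and
\[
(1-\eps/\eps_0)\,\cM_0\subseteq\cM_\eps\subseteq\cS\subseteq\cM_0 .
\]
In particular Theorems~\ref{thm:feas} and~\ref{thm:iss} apply, and
\begin{equation}\label{eq:sandwich}
(1-\eps/\eps_0)\,\cC_0\subseteq\cC_\eps\subseteq\cR\subseteq\cC_0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:roa}.
\end{proof}

Every design that is safe for time-varying matrices has its ROA inside $\cC_0$. So $\cR$ contains $1-\eps/\eps_0$ times the ROA of each such design, whatever its horizon, policy class or terminal set. The comparison does not extend to controllers that rely on the matrices being constant. Those may be safe on a set larger than $\cC_0$.

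\section{Computational Complexity}\label{sec:complexity}
In this section all data are rational. The sets $\cG$ and $\WW$ are given as affine images of polytopes described by inequalities. This covers vertex lists, interval matrices and zonotopes.

\subsection{Problem Size for Local Couplings}
\begin{definition}[Local System]
Let $\nu,b\ge1$. The system is \emph{$(\nu,b)$-local} on a connected graph if the indices in $V$ are placed at vertices of the graph, at most $\nu$ at each vertex, so that
\[
\sum_j a_{ij}\dist(i,j)\le b\qquad\text{for every row }i .
\]
Here $\dist(i,j)$ is the graph distance between the vertices of $i$ and $j$. The placement is part of the input.
\end{definition}
This allows strong coupling between neighbours and unstable dynamics. On $\mathbb{Z}^D$ it also allows dense matrices with $a_{ij}=O((1+\dist(i,j))^{-D-2})$. It places no condition on correlations within $\cG$ or $\WW$.

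\begin{theorem}\label{thm:size}
Fix $a,r,\nu,b$ and let $\eps\in(0,1/2]$. Let the system satisfy Assumption~\ref{as:sets} and be $(\nu,b)$-local on one of the graphs below. Then \eqref{eq:budget} can be met so that \eqref{eq:mpc} has $O((C+N)(n+p))$ variables and constraints, with $C$ as follows.
\begin{enumerate}[(i)]
\item On the lattice $\mathbb{Z}^D$ with $D$ fixed, $C=\exp(O(\eps^{-D}\log(1/\eps)))$.
\item On a finite tree of degree at most $\Delta$, $C$ depends only on $\eps$, $\Delta$ and the fixed constants.
\item On a finite graph whose balls of radius $R$ have at most $\vol(R)$ vertices, where $\vol(R)^{1/R}\to1$, $C$ depends only on $\eps$, the function $\vol$ and the fixed constants.
\end{enumerate}
The offline phase and each online step take time polynomial in $C$, $N$ and the input length. Without any locality, the same holds with $C=\exp(O(n\log(1/\eps)))$.
\end{theorem}
\begin{proof}
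See Appendix~\ref{app:size}.
\end{proof}

\subsection{Comparison with the Tightening of \cite{source}}
Consider a chain with box constraints, a diagonal $B$, and a tridiagonal $A$ whose entries vary in independent intervals. The set $\mathcal{P}_A$ then has $n_a=2^{3d-2}$ vertices. The sharper offline bounds of \cite{source} enumerate $n_a^{N(N-1)/2}$ combinations of vertex products, and the one-step problem there is written with constraints for every vertex. Norm bounds on the mismatch avoid such enumerations, but come with no guarantee like \eqref{eq:sandwich}. For fixed $\eps,\eps_0,a,r$, Algorithm~\ref{alg} achieves \eqref{eq:sandwich} with $O(Nd)$ variables and constraints.

\subsection{Comparison with the Best Possible Running Time}
The \emph{gap problem} is the following. Given a system, a number $\eps$ and a state $x_0$, and promised that either $x_0\in\cC_\eps$ or $x_0\notin\cC_0$, decide which holds. Any MPC whose feasible set lies between $\cC_\eps$ and $\cC_0$ solves it by its offline design and one feasibility test. The set $(1-\eps)^{-1}\cM_\eps$ is safe, because $(1-\eps)\WW\subseteq\WW$. Hence $\cC_\eps\subseteq(1-\eps)\cC_0$, and the same is true of any MPC whose feasible set lies between $(1-\eps)\cC_0$ and $\cC_0$.

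\begin{theorem}\label{thm:lower}
Consider the gap problem for systems that satisfy Assumptions~\ref{as:sets} and~\ref{as:margin} with $r=1/30$ and $\eps_0=1/2$, have boxes $\cZ$ and $\WW$, and are robustly stabilized by $K=0$.
\begin{enumerate}[(i)]
\item For each $D\ge1$ there are constants $a,\nu,b$ with the following property. Under ETH, no algorithm solves the problem for $(\nu,b)$-local systems on $\mathbb{Z}^D$ in time $\exp(O(\eps^{-D'}))$ times a polynomial in the input length, for any $D'<D$.
\item There are constants $\eps,a,\nu,b$ for which the problem is NP-hard for $(\nu,b)$-local systems on graphs of degree at most $8$. Under ETH it cannot be solved in time $\exp(O(n^{\chi}))$ times a polynomial, for any $\chi<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
These bounds concern offline and online time together. The hard instances use parameters shared by distant subsystems, which Theorem~\ref{thm:size} allows.

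\section{Conclusions}
We obtained a constraint tightening for parametric and additive uncertainty by averaging optimistic local safety games. When the origin is safe with a margin, the resulting MPC is recursively feasible, robustly safe and exponentially ISS on almost all of the maximal robust control invariant set. For couplings that are local on lattices, trees of bounded degree or graphs of subexponential growth, its size is linear in the size of the system at fixed accuracy and fixed bounds on the data. On lattices the exponent of the accuracy in the running time is optimal under ETH. Smaller constants, and a comparison with controllers that exploit constant parameters, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{app:sound}
The empty set is safe, so let $z=\sum_c\alpha_cz^c\in\cS$ with $z^c\in\conv\cK_c$.

\smallskip\noindent\textbf{Constraints.} Let $g\in\cK_c$ and let $i$ be a constraint. If $i\notin J_c$, then $(Hg)_i\le e_i^c$, because $g$ is supported in $J_c$ and $\|g\|\le1$. Together with (K1) this gives, for every constraint $i$,
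\[
(Hg)_i\le 1_{J_c}(i)\,(1-\eps/2+a\delta)+e_i^c .
\]
The inequality extends to $z^c$ by convexity. Multiply by $\alpha_c$ and sum over $c$. By \eqref{eq:eta}, \eqref{eq:budget} and $r<1$,
\[
(Hz)_i\le1-\eps/2+a\delta+\eta\le1 .
\]
Hence $\cS\subseteq\cZ$.

\smallskip\noindent\textbf{Invariance.} Fix $G\in\cG$ and $w\in\WW$. For $g\in\cK_c$, round $P_c(Gg+\gamma w)$ to a point $y\in\Post_c(g)$, and let $g'\in\cK_c$ be given by (K2). For every state $i$,
\begin{equation}\label{eq:local}
\big|(Gg+\gamma P_cw-\Pi g')_i\big|\le e_i^c+1_{J_c}(i)\,(a+3)\delta .
\end{equation}
For $i\in J_c$ this is (K2) plus the rounding error. For $i\notin J_c$ the left side equals $|(Gg)_i|\le e_i^c$.

Write $z^c$ as a convex combination of points $g\in\cK_c$, and let $\hat z^c\in\conv\cK_c$ be the same combination of the points $g'$. Then \eqref{eq:local} holds with $(z^c,\hat z^c)$ in place of $(g,g')$. Put $\hat x=\Pi\sum_c\alpha_c\hat z^c\in\cR$. Since $\sum_c\alpha_cP_cw=w$, summing gives
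\[
\|Gz+\gamma w-\hat x\|\le\eta+(a+3)\delta\le r\eps/2 .
\]
As $w$ was arbitrary, $Gz+\gamma\WW\subseteq\cR\oplus(r\eps/2)\BB$. By convexity of $\WW$ and Assumption~\ref{as:sets}, we have $\gamma\WW=\WW\oplus(\eps/2)\WW\supseteq\WW\oplus(r\eps/2)\BB$. Therefore
\[
(Gz+\WW)\oplus(r\eps/2)\BB\subseteq\cR\oplus(r\eps/2)\BB .
\]
The set $\cR$ is a polytope, so \eqref{eq:cancel} yields $Gz+\WW\subseteq\cR$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}
Put $\cT=\gamma\cM_\eps$. Since $\gamma(1-\eps)\le1-\eps/2$, we have $\cT\subseteq(1-\eps/2)\cZ\subseteq\BB$. By scaling, $Gz+\gamma w\in\Pi\cT$ for all $z\in\cT$, $G\in\cG$ and $w\in\WW$. Define
\[
\cK'_c=\{g\in\Lambda_c:\ \|g-P_cz\|\le\delta\ \text{ for some }z\in\cT\}.
\]
We check (K1) and (K2) for this set. Let $g\in\cK'_c$, with a corresponding $z\in\cT$, and write $g-z=(g-P_cz)-(I-P_c)z$. For a constraint $i\in J_c$ this gives
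\[
(Hg)_i\le(Hz)_i+a\delta+e_i^c\le1-\eps/2+a\delta+e_i^c,
\]
which is (K1). In the same way, $|(Gg-Gz)_i|\le a\delta+e_i^c$ for every state $i\in J_c$ and every $G\in\cG$.

Let $y\in\Post_c(g)$ arise from $G$ and $w$. Choose $z'\in\cT$ with $\Pi z'=Gz+\gamma w$. Since $z'\in\BB$, there is $g'\in\Lambda_c$ within $\delta$ of $P_cz'$, and $g'\in\cK'_c$. For every state $i\in J_c$,
\[
|y_i-g'_i|\le|y_i-(Gg+\gamma w)_i|+|(Gg-Gz)_i|+|z'_i-g'_i|\le e_i^c+(a+2)\delta,
\]
which is (K2). By maximality, $\cK'_c\subseteq\cK_c$.

Now let $z\in\cT$. As $1/\delta$ is an integer, $P_cz$ lies in a grid cell whose corners belong to $\Lambda_c$. These corners are within $\delta$ of $P_cz$, so $P_cz\in\conv\cK'_c$. Hence $z=\sum_c\alpha_cP_cz\in\cS$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
Since $\cS$ is convex and contains $0$, we have $\sigma\cS\subseteq\sigma'\cS$ for $0\le\sigma\le\sigma'$. Every feasible point of \eqref{eq:mpc} thus has $\bar z_0\in\cS$, which forces $x_t\in\cR$.

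Conversely, let $x_t\in\cR$. Then $\Psi(x_t)\le1$, and $\lambda\ge1-r$ gives $\sigma(x_t)\ge\Psi(x_t)$. So there is $\bar z_0\in\sigma(x_t)\cS\subseteq\cS$ with $\Pi\bar z_0=x_t$. If $\bar z_k\in\cS$, then Lemma~\ref{lem:sound} with $G=\bar G$ and $w=0$ gives $\bar z_{k+1}\in\cS$ with $\Pi\bar z_{k+1}=\bar G\bar z_k$. As $\cS\subseteq\cZ$, this constructs a feasible point.

In closed loop, $x_t\in\cR$ therefore implies $z_t\in\cS\subseteq\cZ$, and Lemma~\ref{lem:sound} gives $x_{t+1}\in\cR$. The claim follows by induction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:iss}}\label{app:iss}
Let $z\in\cS$ and $G\in\cG$. Since $r\cR\subseteq r\BB\subseteq\WW$, Lemma~\ref{lem:sound} gives
\[
Gz+r\cR\subseteq\cR=(1-r)\cR\oplus r\cR .
\]
By \eqref{eq:cancel}, $Gz\in(1-r)\cR$. In closed loop $z_t\in\sigma(x_t)\cS$, so for every $G\in\cG$,
\[
\Psi(Gz_t)\le(1-r)\sigma(x_t)\le\lambda\Psi(x_t).
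\]
Take $G=G_t$. Sublinearity and \eqref{eq:gauge} give $\Psi(x_{t+1})\le\lambda\Psi(x_t)+\|w_t\|/r$. Iterating and using \eqref{eq:gauge} again proves \eqref{eq:iss}. For the second claim, take $G=\bar G$ and use $x_{t+1}=\bar Gz_t+\tilde w_t$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:roa}}\label{app:roa}
We have $0\in\cM_{\eps_0}\subseteq\cM_\eps$, and $\cM_\eps$ is convex. So Lemma~\ref{lem:complete} gives $\cM_\eps\subseteq\gamma\cM_\eps\subseteq\cS$, and in particular $0\in\cS$. Lemma~\ref{lem:sound} gives $\cS\subseteq\cM_0$.

Put $s=\eps/\eps_0$ and $\cT=(1-s)\cM_0\oplus s\cM_{\eps_0}$. This set is invariant, because
\[
G\big((1-s)z+sz'\big)+w=(1-s)(Gz+w)+s(Gz'+w).
\]
It lies in $(1-s)\cZ\oplus s(1-\eps_0)\cZ=(1-\eps)\cZ$, so $\cT\subseteq\cM_\eps$. Since $0\in\cM_{\eps_0}$, it contains $(1-s)\cM_0$. Applying $\Pi$ gives \eqref{eq:sandwich}. \hfill$\blacksquare$

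\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
Take $M=\lceil4(a+3)/(r\eps)\rceil$. Then \eqref{eq:budget} holds whenever $\eta\le r\eps/4$.

Suppose that each block has at most $\kappa$ coordinates and that each index lies in at most $\kappa'$ blocks. After discarding empty blocks there are at most $\kappa'(n+p)$ blocks, and $|\cK_c|\le(2M+1)^\kappa$. By \eqref{eq:lift}, the size bound holds with
\[
C=\kappa'(2M+1)^\kappa .
\]
Every $y\in\Post_c(g)$ has $\|y\|\le a+\gamma+\delta\le a+3$. So each $g$ has at most $(2(a+3)M+1)^\kappa$ candidate successors, and each needs one linear program. The numbers $a_{ij}$ need two linear programs each. The deletion procedure is polynomial in the size of the resulting tables. Linear and convex quadratic programs are solvable in polynomial time, so the time bound follows. The single block $V$ proves the last sentence of the theorem. It remains to construct the blocks in the three cases.

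\smallskip\noindent\textbf{Case (i).} Let $R=\lceil8b/(r\eps)\rceil$. For each $s\in\{0,\dots,R-1\}$, partition $\mathbb{Z}^D$ into the cubes $s\mathbf{1}+Rk+\{0,\dots,R-1\}^D$, $k\in\mathbb{Z}^D$. The indices in one cube form a block of weight $1/R$. Each lattice edge is cut for exactly one $s$. So at most $\dist(i,j)$ of the partitions separate $i$ from $j$, and each of these contributes $2/R$ to $\tau_{ij}$. By \eqref{eq:eta}, $\eta\le2b/R\le r\eps/4$. We may take $\kappa=\nu R^D$ and $\kappa'=R$, which gives the stated $C$.

\smallskip\noindent\textbf{Case (ii).} Take the same $R$ and root the tree. For each $s\in\{0,\dots,R-1\}$, delete the edges between depths $k$ and $k+1$ for all $k\equiv s\pmod R$. Give each component weight $1/R$. Each edge is again cut for exactly one $s$, so $\eta\le2b/R$. We may take $\kappa=\nu(\Delta+1)^R$ and $\kappa'=R$.

\smallskip\noindent\textbf{Case (iii).} Let $\rho=1+r\eps/(16b)$ and choose $R$ with $\rho^R\ge\vol(R)+1$. For vertices $s,o$ put
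\[
f_o(s)=\max\{\rho^{R-\dist(s,o)}-1,\,0\},\qquad F(s)=\sum_o f_o(s),\qquad \varphi_o(s)=f_o(s)/F(s).
\]
Note that $F(s)\ge f_s(s)\ge\vol(R)$. Let $s'$ be adjacent to $s$. If $\dist(s,o)>R$, then $f_o(s)=f_o(s')=0$. Otherwise $|f_o(s)-f_o(s')|\le(\rho-1)(f_o(s)+1)$. Hence
\[
\sum_o|\varphi_o(s)-\varphi_o(s')|\le\frac{2}{F(s)}\sum_o|f_o(s)-f_o(s')|\le\frac{2(\rho-1)(F(s)+\vol(R))}{F(s)}\le4(\rho-1).
\]
For each $o$, consider the distinct nonempty sets $\{s:\varphi_o(s)>t\}$ with $t>0$. The indices placed in such a set form a block, whose weight is the length of the interval of $t$ that produces the set. The blocks containing an index placed at $s$ have total weight $\sum_o\varphi_o(s)=1$. For indices $i,j$ placed at any vertices $s,s'$, the triangle inequality along a shortest path gives
\[
\tau_{ij}=\sum_o|\varphi_o(s)-\varphi_o(s')|\le4(\rho-1)\dist(i,j).
\]
So $\eta\le4(\rho-1)b=r\eps/4$. The blocks for a given $o$ are nested and lie in the ball of radius $R$ around $o$. We may therefore take $\kappa=\nu\vol(R)$ and $\kappa'=\vol(R)^2$. \hfill$\blacksquare$

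\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use three known results.
\begin{itemize}
\item The quasi-linear PCP theorem \cite{dinur}. There are a rational constant $\zeta\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $q_0$ clauses to 3-CNF formulas with $q\le q_0(\log q_0)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\zeta q$ clauses of the output.
\item Under ETH, satisfiability of 3-CNF formulas with $q_0$ clauses cannot be decided in time $\exp(o(q_0))$ \cite{ipz}.
\item For every $k$ there is an explicit $8$-regular multigraph on $k^2$ vertices whose edge expansion is at least an absolute positive constant \cite[Section~8]{hoory}. We discard its loops.
\end{itemize}
In the reduction, the uncertain parameters encode an assignment and create a load at each vertex of a graph. The controller can equalize the loads by flows, but cannot change their mean.

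\smallskip\noindent\textbf{Step 1: The graph.} Let $E$ be the oriented incidence matrix of a graph with $L$ vertices. For $h\in(0,1]$, call the graph \emph{$h$-balancing} if every vector $\phi$ with zero sum and $\|\phi\|\le1$ equals $Ef$ for some $f$ with $\|f\|\le1/h$.

A graph with edge expansion at least $h$ is $h$-balancing. Indeed, every vertex set $T$ has
\[
\Big|\sum_{i\in T}\phi_i\Big|\le\min\{|T|,L-|T|\}\le|\partial T|/h,
\]
where $\partial T$ is the set of edges leaving $T$. The max-flow min-cut theorem then gives $f$.

The grid $\{1,\dots,k\}^D$ is $(1/k)$-balancing. To see this, let $\phi^0=\phi$, and obtain $\phi^j$ from $\phi^{j-1}$ by averaging along each line in direction $j$. Then $\phi^D=0$. On each such line, $\phi^{j-1}-\phi^j$ has zero sum and entries of size at most $2$. Its partial sums thus have size at most $k$, and they define the flow on the edges in direction $j$.

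Given the output formula with $q$ clauses, take the smallest grid, for (i), or the smallest expander, for (ii), with $L\ge5q$ vertices. In both cases $L=\Theta(q)$.

\smallskip\noindent\textbf{Step 2: The loads.} Give each Boolean variable a parameter $\xi_j\in[-1,1]$, with $+1$ meaning true. For a clause with literals $l_1,l_2,l_3$, each of the form $\pm\xi_j$, consider the five affine functions
\[
l_1+l_2+l_3-1,\qquad l_1-l_2,\qquad l_1-l_3,\qquad l_2-l_3,\qquad l_1+l_2+l_3+3 .
\]
When $0,1,2,3$ of the literals are true and the others false, their absolute values sum to $4,8,8,8$, respectively. Divide these $5q$ functions by $6$ and assign them to distinct vertices. Assign the zero function to the other vertices. Call the function at vertex $i$ $\mu_i$, so that $|\mu_i(\xi)|\le1$ on the cube.

Write $\av$ for the mean over the vertices, and put $\theta=\max_\xi\av|\mu(\xi)|$ and $\theta_1=4q/(3L)\le4/15$. By convexity the maximum is attained at a corner of the cube. Hence
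\begin{equation}\label{eq:gap}
\theta=\theta_1\ \text{ if the formula is satisfiable},\qquad \theta\le\theta_1-\frac{2\zeta q}{3L}\ \text{ otherwise}.
\end{equation}

\smallskip\noindent\textbf{Step 3: The system.} Put $r=1/30$ and $\beta=h/4$, with $h$ rational. Each vertex has five states $v_i,o_i,s_i,y_i^+,y_i^-$. The input $f$ has one entry per edge. One time step is
\[
v_i\leftarrow w,\qquad o_i\leftarrow v_i+w,\qquad s_i\leftarrow\mu_i(\xi)v_i+w,\qquad y_i^\pm\leftarrow\tfrac12o_i\pm\beta s_i+(Ef)_i+w,
\]
where each occurrence of $w$ is a separate entry of a disturbance in $\WW=r\BB$. The set $\cG$ is an affine image of the cube of parameters, and $\bar G$ corresponds to $\xi=0$. Define
\[
\eps=\frac{\beta\zeta q}{6L}\le\frac1{120},\qquad y^\ast=\frac14+\frac{3r}2+\beta\Big(\frac{\theta_1}2+r\Big),\qquad \bar y=y^\ast-\eps\in\Big[\frac14,\frac12\Big].
\]
The constraints are $\|z\|\le1$ and $y_i^\pm\le\bar y$. The initial state $x_0$ has $v=\frac12\mathbf{1}$ and all other entries zero.

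Place each input at an endpoint of its edge, and each constraint with its coordinate. Then $a,\nu,b$ are bounded in terms of the degree of the graph. Any product of three state matrices is zero, so $K=0$ is robustly stabilizing. The set
\[
\{z:\ f=0,\ \|v\|\le r,\ \|o\|\le2r,\ \|s\|\le2r,\ \|y^\pm\|\le5r/2\}
\]
is invariant, contains $0$, and lies in $\frac12\cZ$. So Assumption~\ref{as:margin} holds with $\eps_0=1/2$.

\smallskip\noindent\textbf{Step 4: A satisfiable formula gives $x_0\notin\cC_0$.} Let $\xi$ be a satisfying assignment. Choose the first disturbance so that at time $1$ we have $o_i=\frac12+r$ and $|s_i|=\frac12|\mu_i(\xi)|+r$ for all $i$. The first input has no effect on these states. For any second input, $\av(Ef)=0$. So some vertex has
\[
\beta|s_i|+(Ef)_i\ge\beta(\theta_1/2+r).
\]
A disturbance equal to $r$ then makes $y_i^+$ or $y_i^-$ at least $y^\ast>\bar y$ at time $2$.

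\smallskip\noindent\textbf{Step 5: An unsatisfiable formula gives $x_0\in\cC_\eps$.} Let $\cT$ consist of the pairs whose state satisfies
\begin{equation}\label{eq:T}
\|v\|\le\tfrac12,\qquad \|o\|,\|s\|\le\tfrac12+r,\qquad \av|s|\le\tfrac\theta2+r,\qquad -\tfrac34\le y_i^\pm\le y^\ast-2\eps,
\end{equation}
and whose input satisfies $Ef=\beta\big((\av|s|)\mathbf{1}-|s|\big)$ and $\|f\|\le\frac14$. Since the graph is $h$-balancing, every state in \eqref{eq:T} admits such an input. In particular $x_0\in\Pi\cT$.

The bounds on $v$, $o$ and $s$ in \eqref{eq:T} are preserved by one step, for every $\xi$ and $w$. By \eqref{eq:gap}, each new $y_i^\pm$ is at most
\[
\tfrac12\big(\tfrac12+r\big)+\beta\av|s|+r\le y^\ast-\frac{\beta\zeta q}{3L}=y^\ast-2\eps .
\]
It is at least $-(\frac12+2\beta)(\frac12+r)-r\ge-\frac34$. So $\cT$ is invariant. All its coordinates have size at most $\frac34\le1-\eps$, and $y^\ast-2\eps=\bar y-\eps\le(1-\eps)\bar y$. Hence $\cT$ is $\eps$-safe.

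\smallskip\noindent\textbf{Step 6: Conclusion.} The reduction runs in polynomial time, and by Steps~4 and~5 the gap problem decides satisfiability.

On the grid, $\eps=\Theta(h)=\Theta(q^{-1/D})$. An algorithm as in (i) would decide satisfiability in time $\exp(O(q^{D'/D}))\,q_0^{O(1)}=\exp(o(q_0))$, contrary to ETH.

On the expander, $\eps$ is at least an absolute positive constant. We may replace $\eps$ by that constant in the question, since $\cC_\eps$ grows as $\eps$ decreases. This proves NP-hardness. As $n=O(q)$, time $\exp(O(n^\chi))$ times a polynomial with $\chi<1$ would again contradict ETH. \hfill$\blacksquare$

\end{document}
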